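# Subquadratic Facet Enumeration for Simple and Nearly Simple Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal–dual method of Bremner, Fukuda and Marzetta computes the $m$ facets of a simple $d$-polytope from its $n$ vertices in time $O(nmd^2)$. We ask whether the product $nm$ can be avoided while the dependence on $d$ stays polynomial, and show that it can. In the real-number model with extraction of roots of bounded-degree polynomials, the facets can be found in expected time $O(n^{\varepsilon}(d^3n+d\,n^{3/5}m^{4/5}))$ for every fixed $\varepsilon>0$. This is always $O(d^3n^{7/5+\varepsilon})$. For an arbitrary set of $n$ points and fixed $\delta$, a second algorithm decides whether every vertex of the convex hull lies on at most $d+\delta$ facets, and if so lists the facets. It uses an expected $d^{O(\delta+1)}n^{2-2/(\delta+4)+\varepsilon}$ arithmetic operations. Both algorithms are randomized and always correct.

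## 1 Introduction

*Facet enumeration* asks for the facets of a polytope $P\subset\mathbb R^d$ that is given as the convex hull of a finite set $V$. The *degeneracy* of $P$ is the least $\delta$ such that every vertex lies on at most $d+\delta$ facets. Polytopes of degeneracy zero are called *simple*. Their vertex sets are usually far from general position, which makes them awkward inputs for convex hull algorithms that rely on perturbation.

Bremner, Fukuda and Marzetta [7] showed that these inputs are nevertheless tractable. Their primal–dual method finds the $m$ facets of a simple polytope with $n$ vertices in time $O(nmd^2)$. It decides simplicity in time $O(n^2d+nd^3)$, and it remains polynomial for fixed degeneracy. The method reads the whole input once for each facet that it finds. Repeatedly truncating vertices of a simplex gives simple polytopes with $m$ close to $n/(d-1)$, and on these the method is quadratic in $n$.

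Must every facet be compared with every vertex? More precisely, is there an algorithm that is polynomial in $d$ and whose exponent of $n$ is a constant smaller than $2$?

We show that there is, in a randomized real-number model. The exponent is $7/5+\varepsilon$ when the input is the vertex set of a simple polytope, and $1+\varepsilon$ if in addition $m\le\sqrt n$. It is $2-2/(\delta+4)+\varepsilon$ for fixed degeneracy $\delta$, even with redundant input points and with no promise about the degeneracy.

The algorithms exploit the lack of general position. Suppose that the facets at one end of an edge are known. Then each edge at the other end lies in a known flat of dimension at most $\delta+2$. The input points in such a flat can be found in a projection whose dimension does not depend on $d$.

The closest earlier work other than [7] concerns output-sensitive convex hulls in fixed dimension. Near-linear bounds are known for $d\le5$ [5, 10], and for Voronoi diagrams of polynomial spread [18]. For $d\ge6$ and hulls with $\Theta(n)$ faces, the bounds of Chan [8] and of Chan, Snoeyink and Yap [10] give at best $n^{2-2/\lceil d/2\rceil}$, even if general-position assumptions are disregarded. This exponent tends to $2$, and it exceeds $7/5$ for every $d\ge7$. We know of no published subquadratic bound for our problem that is polynomial in $d$. When the polytope is given by halfspaces instead, testing simplicity is coNP-complete; see the survey [15].

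Several ingredients are borrowed. Matching the edges at adjacent vertices through 2-faces is standard in the reconstruction of simple polytopes (see [14]). Our sweep predicts vertices much as Seidel's shelling algorithm [20] predicts facets. Our final check is a form of the convexity test of Mehlhorn et al. [17], and a related certificate based on normal cones appears in [4]. Our membership test combines the Carathéodory recursion used in [7] with sampling followed by local search. That last idea is due to Aldous [3], and Chazelle, Liu and Magen [12] applied it to 3-polytopes.

### Notation

Throughout, $d\ge3$, $n=|V|$, and $P=\operatorname{conv}V$ is a $d$-polytope with $m$ facets. After translating by the centroid we may assume that the origin is interior to $P$. We identify a facet with the vector $h$ of its inequality $hx\le1$. For a vertex $v$, let $H_v$ be the set of facets through $v$, and let
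$$K_v=\{x: hx\le1\text{ for all }h\in H_v\}.$$
A simple polytope has at most as many facets as vertices.

Arithmetic operations and comparisons on real numbers have unit cost, as does drawing a random integer of $O(\log n)$ bits. In Section 3 we also allow real roots of polynomials of bounded degree at unit cost, as is usual in semialgebraic range searching [2]. Constant factors may depend on $\varepsilon$ and $\delta$, but never on $d$. The constant in an exponent $O(\delta+1)$ is absolute. We rescale $\varepsilon$ without comment.

## 2 Projecting and Checking

Our results are the following.

**Theorem 1** *Fix $\varepsilon>0$. Given the $n$ vertices of a simple $d$-polytope, a Las Vegas algorithm in the model with root extraction computes its $m$ facets in expected time*
$$O\big(n^{\varepsilon}(d^3n+d\,n^{3/5}m^{4/5})\big).$$

Since $m>d$, this bound never exceeds $O(nmd^2)$ by more than the factor $n^\varepsilon$.

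**Theorem 2** *Fix $\varepsilon>0$ and an integer $\delta\ge0$. Given $n$ points that affinely span $\mathbb R^d$, a Las Vegas algorithm decides whether their convex hull has degeneracy at most $\delta$, and if so computes its facets, in expected time*
$$d^{O(\delta+1)}\,n^{2-2/(\delta+4)+\varepsilon}.$$

**Corollary 1** *Whether the convex hull of $n$ points spanning $\mathbb R^d$ is simple can be decided in expected time $d^{O(1)}n^{3/2+\varepsilon}$.*

This section collects the tools common to both proofs. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4.

### 2.1 Searching in a Projection

A *linear range* in $\mathbb R^j$ is a set defined by a bounded number of linear equations and strict or weak linear inequalities. We use the standard trade-off for simplex range searching.

**Proposition 1** [13, 16] *Fix $j$, and let $N\le M\le N^j$. A set of $N$ weighted points in $\mathbb R^j$ can be preprocessed in time $O(M^{1+\varepsilon})$ so that a point of least weight in a linear range is found, or the range is declared empty, in time $O(N^{1+\varepsilon}/M^{1/j})$. All $t$ points in the range can be listed in $O(t)$ additional time.*

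For a $j\times d$ matrix $\pi$, let $\pi_i$ consist of its first $i$ rows. Call $\pi$ *faithful* if, for each $i\le j$, the map $\pi_i$ preserves the affine independence of every subset of $V$ with at most $i+1$ points.

**Lemma 1** *Fix $j$. A matrix $\pi$ with independent uniform entries from $\{1,\dots,j^2n^{j+3}\}$ is faithful with probability at least $1-n^{-2}$. If $\pi$ is faithful and $A$ is a flat of dimension less than $i\le j$ spanned by points of $V$, then $\pi_i$ is injective on $A$, and a point $p\in V$ lies in $A$ if and only if $\pi_ip\in\pi_iA$.*

*Proof.* For affinely independent $p_0,\dots,p_i$, the determinant of the vectors $\pi_i(p_l-p_0)$ is a nonzero polynomial of degree $i$ in the entries of $\pi$. There are at most $jn^{j+1}$ such polynomials, and $\pi$ is faithful if none vanishes. The Schwartz–Zippel lemma [19] gives the probability bound. For the second statement, apply faithfulness to an affine basis of $A$, with and without $p$. $\square$

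### 2.2 Computing One Vertex Cone

We apply the primal–dual method to cones with few facets.

**Lemma 2 (VertexCone)** *Suppose we are given a point $v$, a finite set $W$ such that $W-v$ spans $\mathbb R^d$, and a vector $c$ with $c(w-v)>0$ for all $w\in W$. In time $|W|\,d^{O(\delta+1)}$ we can list the facets and extreme rays of $v+\operatorname{cone}(W-v)$, or find that it has more than $d+\delta$ facets. If the cone is simplicial, time $O(|W|d^3)$ suffices.*

*Proof.* The section $c(x-v)=1$ is a $(d-1)$-polytope given by $|W|$ points. By [7, Lemma 8], in time $O(|W|d^3)$ we can find some of its facets whose halfspaces have bounded intersection. For a simplex these are all the facets.

In general, continue with [7, Algorithm 1]. List the vertices of the current intersection by trying all $(d-1)$-subsets of the known facets. If one of these vertices is not a given point, then [7, Corollary 2] supplies a new facet that cuts it off, in time $O(|W|d^2)$. If there is no such vertex, the list is complete. We stop once more than $d+\delta$ facets are known, so each round tries at most $\binom{d+\delta}{\delta+1}$ subsets. $\square$

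Both algorithms start at a point $v_1\in V$ of largest Euclidean norm. Lemma 2 applies there with $W=V\setminus\{v_1\}$ and $c=-v_1$.

### 2.3 Checking the Output Locally

Testing every output inequality on every vertex would already take quadratic time. The next lemma avoids this.

**Lemma 3 (LocalCheck)** *Let a graph be given on a finite set $U\subset\mathbb R^d$. For each $u\in U$ let a finite set $H_u$ of vectors $h$ with $hu=1$ be given, and define $K_u$ from it as above. Suppose that:*

(a) *each $K_u$ is a pointed cone with no redundant inequality, and its extreme rays are the rays from $u$ through its neighbours, with one neighbour on each;*

(b) *for each edge $uv$ we have $\{h\in H_u:hv=1\}=\{h\in H_v:hu=1\}$;*

(c) *exactly one point of $U$ has no lexicographically smaller neighbour.*

*Then $\operatorname{conv}U$ has vertex set $U$ and the given graph, and its facets through $u$ are the members of $H_u$.*

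*Proof.* Let
$$N_u=\operatorname{cone}H_u=\{c: c(v-u)\le0\text{ for all neighbours }v\text{ of }u\}.$$
By (a), this cone is full dimensional and has one facet for each neighbour $v$, namely $\operatorname{cone}\{h\in H_u:hv=1\}$. By (b), this is also a facet of $N_v$, and the two cones lie on opposite sides of it.

Call $c$ generic if it is orthogonal to no edge, and let $\nu(c)$ be the number of cones $N_u$ that contain it. Two generic vectors can be joined by a path that avoids all faces of codimension two of these cones and crosses the hyperplanes orthogonal to edges one at a time. At each crossing, the edges of the graph match the cones that are left with the cones that are entered. Hence $\nu$ is constant. The lexicographic order on $U$ is induced by a generic vector, so $\nu=1$ by (c).

For generic $c$, a maximizer $u$ of $c$ over $U$ satisfies $c\in N_u$. Since $\nu(c)=1$, it follows conversely that $c\in N_u$ forces $u$ to maximize $c$. By continuity this holds for every $c\in N_u$, in particular for the members of $H_u$. Thus $U\subset K_u$.

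The neighbours of $u$ generate $K_u$, so $K_u$ is the tangent cone of $\operatorname{conv}U$ at $u$. Therefore $u$ is a vertex with facets $H_u$. Each neighbour is a vertex on an extreme ray of $K_u$, and so is the other end of that edge. $\square$

Conditions (a)–(c) can be tested in time $O(d^3)$ per point when $|H_u|=d$, and by brute force in time $d^{O(\delta+1)}$ per point when $|H_u|\le d+\delta$.

## 3 The Simple Case

In this section $V$ is the vertex set of a simple polytope. We first show how to list the vertices of a 2-face whose plane is known. We then give a sweep that needs fewer than $md$ such queries.

### 3.1 Listing a 2-Face

Proposition 1 with $j=3$ answers a plane query in time about $n^{2/3}$ after near-linear preprocessing. We reduce this to about $n^{1/2}$ by working in $\mathbb R^4$. The extra dimension is of no help for points that lie in a common hyperplane, and for these we use convexity.

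A range *crosses* a set if it meets the set without containing it. We need three known results.

**Proposition 2** *Let $X$ be a set of $N$ points and let $r\le N$ be a constant.*

(a) [2] *If $X\subset\mathbb R^4$, then in expected time $O(N)$ one can find a nonzero polynomial $f$ of degree $O(r^{1/4})$ such that each component of the complement of its zero set $Z(f)$ contains at most $N/r$ points. A plane meets $O(r^{1/2})$ of these components.*

(b) [1] *If $X\subset\mathbb R^2$, then in time $O(N)$ one can divide $X$ into at most $r$ subsets of size at most $2N/r$, each enclosed in a cell of bounded complexity, so that every semialgebraic range of a prescribed bounded complexity crosses $O(r^{1/2+\varepsilon})$ cells.*

(c) [9] *If $X\subset\mathbb R^3$, then after expected time $O(N\log N)$ one can list the $t$ points in a query halfspace in expected time $O(\log N+t)$.*

*The constants in the degree and crossing bounds do not depend on $r$.*

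**Lemma 4 (ListFace)** *Let $\pi$ be a faithful $4\times d$ matrix and let $1\le s\le n$. After preprocessing in expected time $O(nd+n^{1+\varepsilon}s^2)$, the $t$ vertices of any 2-face of $P$ can be listed from its affine hull in expected time $O(d+n^{\varepsilon}(\sqrt{n/s}+t))$.*

*Proof.* We work with the images of the points in $\mathbb R^4$. Let $\Pi$ be the image of the query plane. By Lemma 1 we must list the points on $\Pi$.

*Small sets.* A set $X$ of $O(s)$ points is stored through its first three coordinates, using Proposition 1 with $M=|X|^3$. By Lemma 1 this answers a query in time $O(n^\varepsilon)$ plus the size of the output. Each point will belong to exactly one small set, so the total preprocessing time for these sets is $O(n^{1+\varepsilon}s^2)$.

*The main tree.* Fix a large constant $r$. Apply Proposition 2(a) recursively to the points in each component, and stop at sets of size at most $\max(s,r)$, which are small. The points on $Z(f)$ stay at the node where $f$ was constructed.

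For each such point $p$, there is a partial derivative $g$ of $f$, possibly of order zero, with $g(p)=0$ and $\nabla g(p)\ne0$. To obtain one, take a derivative of least order that does not vanish at $p$ and omit one differentiation. This divides the points staying at the node into a bounded number of groups, one for each $g$. We claim that a group $Y$ can be searched in expected time
$$O\big(n^\varepsilon(1+\sqrt{|Y|/s})\big) \tag{1}$$
plus the size of the output. We build two structures for $Y$, one for each of the following cases.

*Case 1: $g$ does not vanish identically on $\Pi$.* The points that we want lie in $\Gamma=\Pi\cap Z(g)$, which has dimension at most one. During preprocessing choose a random $2\times4$ matrix $\rho$ with entries in $\{1,\dots,n^3\}$, repeating the choice until it is injective on $Y$. Build a tree on $\rho Y$ using Proposition 2(b) with a sufficiently large constant, again stopping at small sets.

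Search this tree with the range $\rho\Gamma$. Descend into the crossed cells, and query the small sets that are reached. If a cell is contained in the range, test each of its points against $\Pi$. The number of visited nodes is bounded by (1).

It remains to bound the number of tested points $p\notin\Pi$. For each $x\in\Gamma$, the condition $\rho(x-p)=0$ defines a subspace of codimension two in the space $\mathbb R^8$ of matrices. The matrices with $\rho p\in\rho\Gamma$ therefore form a semialgebraic set of bounded complexity and of dimension at most seven. Such a set lies in the zero set of a nonzero polynomial of bounded degree. By the Schwartz–Zippel lemma, $p$ is tested with probability $O(n^{-3})$.

*Case 2: $g$ vanishes identically on $\Pi$.* For $p\in Y$, let $T_p$ be the hyperplane through $p$ orthogonal to $\nabla g(p)$. If $p\in\Pi$, then $\Pi\subset T_p\cap Z(g)$.

Suppose first that $g$ does not vanish identically on $T_p$. Then $T_p\cap Z(g)$ contains at most $\deg g$ planes, since each gives a linear factor of the restriction of $g$. We compute these planes in advance and enter $p$ in a dictionary under those that contain it. One lookup then finds all points of this kind on $\Pi$.

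Otherwise $T_p$ is one of at most $\deg g$ hyperplanes contained in $Z(g)$. For each such hyperplane $A$, store $Y_A=\{p\in Y:T_p=A\}$ using Proposition 2(c). Only the hyperplanes $A\supset\Pi$ need to be searched.

For such an $A$, all points of $Y_A\setminus\Pi$ lie on the same side of $\Pi$. Indeed, let $G$ be the queried face, let $a,b,c$ be three of its vertices, and let $p,q\in V$ have images in $A\setminus\Pi$. The images of $a,b,c,p,q$ are affinely dependent, so by faithfulness the points are too. Since $a,b,c,p$ are independent, we have $q=x+\tau(p-a)$ with $x\in\operatorname{aff}G$. Some affine function vanishes on $G$ and is positive on all other vertices, so $\tau>0$. Applying $\pi$ proves the assertion.

Store an affine basis of $Y_A$. If it lies on $\Pi$, we output all of $Y_A$. If not, it identifies the occupied side of $\Pi$, and we list the points in the opposite closed halfspace of $A$. These are exactly the points of $Y_A\cap\Pi$. This establishes (1).

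*Total time.* A query visits at most $(C\sqrt r)^i$ nodes at depth $i$ of the main tree, where $C$ is an absolute constant. Each holds at most $n/r^i$ points, and an internal node has $n/r^i>s$. By (1), the internal nodes at depth $i$ and the leaves among their children cost $O(C^in^\varepsilon\sqrt{n/s})$. Choose $r$ with $C\le r^\varepsilon$ and sum over the $O(\log n)$ levels. Apart from the small sets, all structures are built in expected time $O(n\log n)$. $\square$

### 3.2 Sweeping the Vertices

Order $V$ lexicographically by $(-v_1x,x_1,\dots,x_d)$, obtaining $v_1,\dots,v_n$. This order is induced by a linear function. Hence a vertex is the first vertex of a face exactly when it has no earlier neighbour in that face, and likewise for the last vertex.

The *index* of a vertex is its number of earlier neighbours. Each facet through a vertex contains all but one of the edges at that vertex. Thus a vertex of index one is the first vertex of exactly one facet, and a vertex of larger index is the first vertex of none. There are therefore exactly $m-d$ vertices of index one. Only these will require range searching.

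We name the edge at $u$ that leaves the facet $h\in H_u$ by the pair $(u,h)$. We name a 2-face by the set $I$ of the $d-2$ facets containing it. The sets $E[I]$ below are kept in a dictionary and are initially empty.

**Algorithm 1** SweepFacets$(V)$

```
compute H[v_1] by VertexCone
for w = v_1, ..., v_n do
    if H[w] is not yet set then                              NewFacet
        find a stored line through w, with name (u,h)
        for each g in H[u] \ {h} do
            obtain the 2-face H[u] \ {g,h} by ListFace
            w_g ← the neighbour of w other than u in this face
        h' ← the facet spanned by w and the points w_g
        H[w] ← (H[u] \ {h}) ∪ {h'}
    store the lines of the d edges at w
    for each I ⊂ H[w] with |I| = d−2 do                      Predict
        E[I] ← symmetric difference of E[I] and H[w] \ I
        if |E[I]| = 2 and the hyperplanes of I ∪ E[I]
                meet in a single point x, and x ∈ V, then
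            H[x] ← I ∪ E[I]
```

**Lemma 5** *If its queries are answered correctly, Algorithm 1 sets $H[w]=H_w$ for every vertex $w$, and it executes NewFacet at most $m-d$ times.*

*Proof.* We use induction along the order. Every assignment in Predict is correct, because it exhibits $d$ distinct facets through a vertex of a simple polytope.

Each edge of the 2-face $I$ lies on exactly one facet outside $I$. This facet enters $E[I]$ when the first end of the edge is processed, and leaves when the second end is processed. Suppose that $w$ has index at least two. Two edges to earlier neighbours span a 2-face $I$ whose last vertex is $w$. Once the other vertices of this face have been processed, $E[I]$ corresponds to its two edges at $w$. So $H[w]$ is set before the sweep reaches $w$.

Suppose that $w$ has index one. The line of an edge contains no vertices except its two ends. Hence exactly one stored line contains $w$, namely that of the edge from its earlier neighbour $u$. Each of the $d-1$ two-dimensional faces containing $uw$ supplies one of the other edges at $w$. These $d-1$ edges span the one facet through $w$ that does not contain $u$. $\square$

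*Proof of Theorem 1.* Choose $\pi$ as in Lemma 1 with $j=4$, and suppose first that it is faithful. Let $\mu\ge\sqrt n$ be a limit on the number of NewFacet steps, and put $s=\lceil(\mu^2/n)^{1/5}\rceil$. We bound the cost of one run with this limit.

At each vertex, inverting the matrix $H[w]$ gives the edge directions in time $O(d^3)$. In Predict, the plane of $I$ is spanned by two of these directions. Finding $x$ then requires only a $2\times2$ system and time $O(d)$. Each dictionary operation takes time $O(d\log n)$. Together with the computation of the facets $h'$, this part costs $O(nd^3\log n)$.

We apply ListFace at most once to each 2-face, and keep its vertices in cyclic order. The 2-faces have $n\binom d2$ vertices in total. By Lemma 4, beyond a further $O(d^3n^{1+\varepsilon})$, the face queries and their preprocessing cost
$$O\big(n^\varepsilon(ns^2+\mu d\sqrt{n/s})\big).$$

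To store the lines, project them by $\pi_2$ and dualize them to points, keeping vertical lines in a separate search tree. By Lemma 1, finding the line through $w$ becomes a linear range query in the plane. Insertions are handled by the logarithmic method [6]: the at most $nd$ points are kept in $O(\log n)$ blocks, and each point takes part in $O(\log n)$ rebuildings. A block of size $b$ uses Proposition 1 with $M=\min(bs,b^2)$. The total cost is
$$O\big(n^\varepsilon(nds+\mu\sqrt{nd/s})\big).$$

By the choice of $s$, one run therefore takes expected time $O(n^\varepsilon(d^3n+d\,n^{3/5}\mu^{4/5}))$. Begin with $\mu=\lceil\sqrt n\rceil$, and restart with twice the limit whenever it is exceeded. By Lemma 5 there are $O(\log n)$ runs, each with $\mu\le\max(\lceil\sqrt n\rceil,2m)$. This gives the stated bound.

Finally, join two vertices if their sets $H[\cdot]$ have a common $(d-1)$-subset, and test the conditions of Lemma 3 with $U=V$. This takes time $O(nd^3\log n)$. Correct output passes the test, and only correct output does. To cover an unfaithful $\pi$, interleave the whole computation with the $O(nmd^2)$ algorithm of [7]. Stop when that algorithm finishes or our output passes the test. Unfaithful matrices have probability at most $n^{-2}$, so they add $O(d^2)$ to the expected time. $\square$

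## 4 The Nearly Simple Case

Now $V$ may contain redundant points, and nothing is promised about the degeneracy. Section 4.1 gives a traversal that is correct when the degeneracy is at most $\delta$. Section 4.2 shows how to confirm that the polytope it finds contains every input point.

### 4.1 Crossing an Edge

**Lemma 6** *If $|H_v|\le d+\delta$, then any two edges at $v$ lie in a common face of dimension at most $\delta+2$.*

*Proof.* Let $J,J'\subset H_v$ be the sets of facets containing the two edges. Both have rank $d-1$, so
$$|J\setminus J'|\le|H_v|-|J'|\le\delta+1.$$
Hence $J\cap J'$ has rank at least $d-\delta-2$, and it defines the required face. $\square$

An *extreme-point query* specifies a flat $A$ of dimension at most $\delta+2$ that is spanned by input points, together with affine functions $a,b$ on $A$. It asks for the point of $V\cap A$ with $b>0$ that minimizes $a/b$, if there is one. Ties are broken by position in the input.

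**Lemma 7** *A deterministic procedure that makes at most $n\,d^{O(\delta+1)}$ extreme-point queries can be given correct answers in total expected time $d^{O(\delta+1)}n^{2-2/(\delta+4)+\varepsilon}$.*

*Proof.* Put $j=\delta+3$ and choose $\pi$ as in Lemma 1. Apply Proposition 1 to $\pi V$ with $M=n^{2j/(j+1)}$. Do so twice, once with the input positions as weights and once with a random permutation as weights. A range query takes time $O(n^{1-2/(j+1)+\varepsilon})$.

To search a linear range inside $A$, we search its image. We check that $\pi$ is injective on $A$ and that the returned point, if any, lies in $A$. If both checks succeed, the answer is correct. Otherwise we start again with a new $\pi$. By Lemma 1, a faithful $\pi$ causes no restart.

For an extreme-point query, first find the point of least random weight in $A\cap\{b>0\}$. If the current point has ratio $t$, replace it by the point of least random weight in $A\cap\{b>0,\ a<tb\}$, until this range is empty. One query on $A\cap\{b>0,\ a=tb\}$ with the other weights then breaks the tie.

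The answers do not depend on the permutation, and so neither do the extreme-point queries. The points visited during one such query are the successive records in a random ordering of a fixed set. Their expected number is at most $1+\ln n$. Adding the preprocessing and query times gives the bound. $\square$

**Lemma 8 (CrossEdge)** *Suppose that $P$ has degeneracy at most $\delta$. Given a vertex $u$, its facets and its neighbours, we can find the facets and neighbours of any neighbour $v$ with $d^{O(\delta+1)}$ extreme-point queries and $d^{O(\delta+1)}$ further operations.*

*Proof.* Put $k=\min(d,\delta+2)$. By Lemma 6, every edge at $v$ lies in a $k$-face containing $uv$.

Let $J\subset H_u$ be the set of facets containing $uv$. A $k$-face through $uv$ lies on at least $d-k$ members of $J$, and $|J|\le d+\delta-1$. It is therefore obtained by omitting at most $2\delta+1$ members of $J$. Each face through $u$ is affinely spanned by $u$ and the neighbours of $u$ that it contains. There are at most $\binom{d+\delta}{\delta+1}$ neighbours. So brute force lists all these $k$-faces $G$ within the stated time. For each of them, intersecting with members of $J$ also gives a flag
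$$\{v\}=F_0\subset F_1\subset\dots\subset F_k=G,\qquad \dim F_i=i,$$
with $F_1=uv$. We represent a flag by input points $p_0=v,p_1,\dots,p_k$ such that $p_0,\dots,p_i$ affinely span $F_i$.

We now use gift wrapping [11] inside $G$. For $1\le i<k$ there is exactly one face $F_i'\ne F_i$ strictly between $F_{i-1}$ and $F_{i+1}$. For $x\in\operatorname{aff}F_{i+1}$, let $a(x)$ and $b(x)$ be the coefficients of $p_i-v$ and $p_{i+1}-v$ in the expansion of $x-v$. The pairs $(a,b)$ of the points of $F_{i+1}$ generate a pointed planar cone in $\{b\ge0\}$, whose two extreme rays come from $F_i$ and $F_i'$. Hence $F_i'$ is spanned by $F_{i-1}$ and an input point $p$ with $b>0$ that minimizes $a/b$. One query finds $p$. Replacing $(p_i,p_{i+1})$ by $(p,p_i)$ represents the new flag.

These exchanges connect all flags of $G$ that begin with $v$, since the flag graph of the vertex figure is connected. Each $F_i$ is the intersection of $F_{i+1}$ with a member of $H_v$, so there are at most $(d+\delta)^k$ such flags. We visit them all. For each flag, one more query finds the input point on $\operatorname{aff}F_1$ farthest from $v$. Over all $G$, this produces exactly the set $W$ of neighbours of $v$.

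The vector $c_0=-\sum_{h\in J}h$ satisfies $c_0(u-v)=0$ and $c_0(w-v)>0$ for $w\in W\setminus\{u\}$. A ratio test gives $\eta>0$ such that $c=c_0+\eta(u-v)$ is positive on all of $W-v$. Lemma 2 now computes $H_v$. $\square$

### 4.2 Testing Membership without Reading the Facets

**Lemma 9 (Member)** *Let $Q$ be a $d$-polytope with $N$ vertices, degeneracy at most $\delta$, and the origin in its interior. Given an array of its vertices $u$, with their neighbours and facet sets $H_u$, we can decide whether a point $q$ lies in $Q$ in expected time $d^{O(\delta+1)}\sqrt N$.*

*Proof.* For $y=(y_0,x)\in\mathbb R^{d+1}$, put $\sigma_h(y)=y_0-hx$. Say that a vertex $u$ *rejects* $y$ if $\sigma_h(y)<0$ for some $h\in H_u$. For a face $G$, let $\widehat G$ be the cone over $\{1\}\times G$. We represent $G$ by one of its vertices and the set $H_G$ of facets containing it. A vertex $u$ belongs to $G$ exactly when $H_G\subset H_u$.

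Let $\dim G\ge1$, let $u$ be a vertex of $G$, and let $y\in\operatorname{span}\widehat G$. Within this span, the inequalities of $H_u$ define the cone $\widehat G+\mathbb R(1,u)$. So do the inequalities of the facets of $G$ through $u$. Thus $u$ rejects $y$ exactly when it lies on a facet of $G$ whose homogenized inequality $y$ violates. This has two consequences.

(i) The vector $y$ lies in $\widehat G$ if and only if no vertex of $G$ rejects it.

(ii) If $\dim G\ge2$, the vertices of $G$ that reject $y$ induce a connected or empty subgraph.

For (ii), note that the violated facets correspond to the vertices of a dual polytope on which an affine function is negative. These vertices are connected, since monotone paths join them to the minimizing face. Adjacent facets share a vertex, and the graph of each facet is connected.

We describe a procedure Reject$(G,y)$ that returns a vertex of $G$ rejecting $y$, or reports that there is none. By (i), the call Reject$(Q,(1,q))$ decides membership. If $G$ is an edge, we test both ends.

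Otherwise let $z=(1,\bar x)$, where $\bar x$ is the mean of the representing vertex and its neighbours in $G$. Then $\bar x$ is in the relative interior of $G$. For a vertex $u$ of $G$ define
$$\lambda(u)=\min\{\sigma_h(y)/\sigma_h(z):h\in H_u\setminus H_G\}.$$
Thus $u$ rejects $y-tz$ if and only if $\lambda(u)<t$. We proceed as follows.

1. Draw $\lceil\sqrt N\rceil$ vertices of $Q$ independently and uniformly. Among those that lie in $G$, together with the representing vertex, let $u^*$ minimize $\lambda$. Put $t=\lambda(u^*)$. If $t<0$, return $u^*$.
2. The vector $y'=y-tz$ is on the relative boundary of $\widehat G+\mathbb R(1,u^*)$. Hence $y'\in\operatorname{span}\widehat{G'}$ for some facet $G'$ of $G$ through $u^*$. Find $G'$ from the facets and neighbours of $u^*$, and call Reject$(G',y')$. If there is no rejecting vertex, then $y=y'+tz\in\widehat G$, and we report that there is none for $y$.
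3. Otherwise the call returns a member of $R=\{u\in\operatorname{vert}G:\lambda(u)<t\}$. By (ii) applied to $y'$, a graph search from this member lists all of $R$. Return a member with $\lambda(u)<0$, or report that there is none. This is correct because $t\ge0$, so every vertex of $G$ that rejects $y$ belongs to $R$.

The sample is drawn after $G$, $y$ and $z$ are fixed. The event $|R|\ge i$ requires it to miss the first $i$ vertices of $G$ in increasing order of $\lambda$. Therefore
$$\mathbb E|R|\le\sum_{i=1}^N(1-i/N)^{\lceil\sqrt N\rceil}\le\sqrt N.$$
Each sampled or listed vertex costs $d^{O(\delta+1)}$ operations. Each call makes at most one recursive call, and the depth is less than $d$. $\square$

*Proof of Theorem 2.* Apply Lemma 2 at $v_1$, and scan $V$ for the farthest point on each extreme ray. This gives the facets and neighbours of $v_1$ in time $n\,d^{O(\delta+1)}$. Traverse the graph using Lemma 8, processing each input point at most once.

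Report that the degeneracy exceeds $\delta$ in any of the following events: more than $d+\delta$ facets appear at a point, a step cannot be carried out as described, or the work at a point exceeds the bound of Lemma 8. On every input we therefore make at most $n\,d^{O(\delta+1)}$ extreme-point queries, all on flats spanned by input points. Lemma 7 answers them correctly within the stated time.

If the traversal finishes, let $U$ be the set of processed points. Check that the neighbour relation is symmetric and that the conditions of Lemma 3 hold. If so, the computed data correctly describe $Q=\operatorname{conv}U$, and $Q$ has degeneracy at most $\delta$. Then test every point of $V$ for membership in $Q$ by Lemma 9. This takes expected time $d^{O(\delta+1)}n^{3/2}$, which is within the stated bound.

If all tests succeed, then $P=Q$ and we output its facets. If one fails, we report that the degeneracy exceeds $\delta$. Every such report is correct: when the degeneracy is at most $\delta$, Lemma 8 shows that the traversal finds the true graph and facets of $P$, and these pass every test. $\square$

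## 5 Conclusions

For polytopes of fixed degeneracy, facet enumeration and the recognition of the class take subquadratic expected time in the real-number model, with polynomial dependence on the dimension. The exponent of $n$ in our bounds depends on the degeneracy, whereas in the general bounds of [8, 10] it depends on the dimension.

We have proved no lower bounds, and the range searching structures make it unlikely that these algorithms would compete with the method of [7] in practice. Theorem 1 is nearly linear in $n$ when $m\le\sqrt n$. It would be interesting to know whether time $d^{O(1)}n^{1+\varepsilon}$ is possible for all simple polytopes.
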